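# Asynchronous SGD with Exponential Computation Times Pays Only the Square Root of Its Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous stochastic gradient descent (ASGD), a server applies the gradients of $M$ workers as they arrive. Existing guarantees use step sizes of order $1/(LM)$ for gradients of typical delay, and their optimization terms are $M$ times those of serial SGD. We show that under exponential computation times the correct factor is $\sqrt M$. For workers of equal speed and exact gradients, ASGD converges in expectation on every $L$-smooth convex function if and only if its step size is below $(1+\sqrt{8M+1})/(2ML)$. At condition number $\kappa$, its best worst-case linear rate is $1-\Theta(1/(M+\sqrt M\kappa))$. Step sizes of order $1/(L\sqrt M)$ remain admissible for arbitrary unknown speeds, and for independent delays with any log-convex law of mean $M$. In both settings, a linear warm-up improves the convex optimization term after $K$ updates from $M/K$ to $M^2/K^2+\sqrt M/K$. For equal speeds, stability at this scale does not require convexity.

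## 1. Introduction

Asynchronous SGD keeps all workers of a distributed system busy by letting each one report a gradient as soon as it is ready [1]. With $M$ workers, a gradient is on average about $M$ updates old when it is applied. A long line of work has quantified the cost of this delay [2–6]. For an $L$-smooth convex objective with initial distance $B$ and noise variance $\sigma^2$, the guarantee after $K$ updates is [5, 6]

$$O\Big(\frac{MLB^2}{K}+\frac{\sigma B}{\sqrt K}\Big).\tag{1}$$

Under strong convexity, the optimization term requires $\tilde O(M\kappa)$ updates. When workers report in a fixed cycle, the factor $M$ is real: stability forces a step size of order $1/(LM)$ [7], and every method that stays in the span of the delayed gradients needs $\Omega(M\sqrt\kappa)$ updates [2]. Recent work therefore modifies the algorithm, by discarding stale gradients or by adding a designed momentum [8–10].

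Computation times, however, are random, and a standard model takes them to be exponential [11–13]. Mitliagkas et al. [11] observed that the expected iterates then satisfy a momentum recursion. An identity between means gives no control over fluctuations. To our knowledge, it has remained open whether this momentum improves the guarantees of ASGD, and how large the step size can be. The closest result is by Glasgow and Wootters [13]. For a sum of $n$ functions and workers of comparable speed, they design a variance-reduced method with complexity $\tilde O(n+\sqrt M\kappa)$, so the appearance of $\sqrt M$ in this model is due to them. Their result is an upper bound for a different algorithm on strongly convex finite sums.

In this paper, we answer both questions for ASGD itself. For equal speeds, we determine the exact step-size threshold for every $M$ and the optimal order of the linear rate. We then remove all conditions on the speeds and improve on (1) without variance reduction, explicit momentum, or delay-dependent step sizes. The main step is to show that unequal speeds produce a multi-step momentum with nonnegative coefficients, whose dissipation absorbs the fluctuations of the delays.

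## 2. System Model

A server and $M\ge2$ workers minimize a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and infimum $f^*>-\infty$. A stochastic gradient at $x$ is $\nabla f(x)+\xi(x;\zeta)$, where $\mathbb E\,\xi(x;\zeta)=0$ and $\mathbb E\|\xi(x;\zeta)\|^2\le\sigma^2$. Each job uses a fresh independent seed $\zeta$.

The jobs of worker $i$ take independent exponential times with rate $\lambda_i>0$, independent of the seeds. By memorylessness, the identities $i_1,i_2,\dots$ of the reporting workers are i.i.d., with
$$\mathbb P(i_k=i)=p_i:=\lambda_i\Big/\sum_j\lambda_j .$$
The server need not know the rates. *Equal speeds* means $p_i=1/M$.

> **Algorithm 1: Asynchronous SGD**
>
> **Parameters:** step sizes $\eta_1,\eta_2,\dots\in(0,\eta]$.
>
> **Initialize:** $x_0\in\mathbb R^d$ and pending updates $y_i^0=0$.
>
> **For** $k=1,2,\dots$:
> 1. Worker $i_k$ reports, and the server sets $x_k=x_{k-1}-y_{i_k}^{k-1}$.
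> 2. That worker reads $x_k$ and starts computing $u_k=\eta_k\big(\nabla f(x_k)+\xi(x_k;\zeta_k)\big)$.
> 3. Set $y_{i_k}^k=u_k$, and $y_i^k=y_i^{k-1}$ for $i\ne i_k$.

The first report of each worker is empty, and every later gradient is applied. The vectors $y_i^k$ describe work in progress, so the server does not store them.

We write $G_k=\nabla f(x_k)$, $\xi_k=\xi(x_k;\zeta_k)$, $\Delta_k=f(x_k)-f^*$, $\beta_i=1-p_i$ and $\gamma=\eta L$. The $\sigma$-field $\mathcal F_k$ is generated by $(i_s,\zeta_s)_{s\le k}$. For $k\le0$ we set $x_k=x_0$, $y_i^k=0$ and $\eta_k=0$. For a horizon $K$, we use the norm
$$N(X_k)=\Big(\sum_{k=1}^K\mathbb E\|X_k\|^2\Big)^{1/2}$$
on random sequences. The letters $c,C$ denote positive universal constants.

## 3. Analysis

We first describe the momentum contained in Algorithm 1. We then treat equal speeds, arbitrary speeds, and non-convex objectives in turn.

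### 3.1. Update Process of the Server Model

Let $Y_k=\sum_i y_i^k$. As in [5, 14], define the virtual iterate $z_k=x_k-Y_k$, which satisfies $z_0=x_0$ and $z_k=z_{k-1}-u_k$. For equal speeds and a constant step size,

$$\mathbb EY_k=\Big(1-\frac1M\Big)\mathbb EY_{k-1}+\eta\,\mathbb EG_k,\qquad \mathbb E[x_{k+1}-x_k]=-\frac{\mathbb EY_k}{M}.\tag{2}$$

This is the mean momentum recursion given in [11] for ASGD and in [15] for a uniformly refreshed table of stale gradients.

For general speeds, a job returns after $n+1$ rounds with probability

$$q_n=\sum_i p_i^2\beta_i^n,\qquad n\ge0.\tag{3}$$

This law has mean $M$ whatever the speeds. By Cauchy–Schwarz it is *log-convex*, meaning that $q_n>0$ and $q_{n+1}/q_n$ is nondecreasing. The sign property in the next lemma is Kaluza's theorem [16], whose short proof we include.

**Lemma 1.** *Let $(q_n)$ be a log-convex probability sequence with $\sum_n(n+1)q_n=M$. Put $Q(t)=\sum_nq_nt^n$ and $F(n)=\sum_{0\le j<n}q_j$. There are $\pi_1,\pi_2,\ldots\ge0$ with $\sum_l l\pi_l=M-1$ such that, for $t\in[0,1]$ and $n\in\mathbb Z$,*

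$$\frac1{Q(t)}=1+\sum_l\pi_l(1-t^l),\qquad F(n)+\sum_l\pi_l\big(F(n)-F(n-l)\big)=\mathbf 1\{n\ge1\}.\tag{4}$$

*Proof.* Define $\pi$ recursively by $q_n/q_0=\sum_{l=1}^n\pi_lq_{n-l}$ for $n\ge1$. Then $\pi_1>0$, and by induction
$$q_0\pi_{n+1}=\sum_{l=1}^n\pi_lq_{n-l}\Big(\frac{q_{n+1}}{q_n}-\frac{q_{n+1-l}}{q_{n-l}}\Big)\ge0.$$
Summing the definition against $t^n$ gives $Q(t)\big(1/q_0-\sum_l\pi_lt^l\big)=1$. At $t=1$ this yields $1/q_0=1+\sum_l\pi_l$, which proves the first identity. Its left derivative at $1$ gives $\sum_ll\pi_l=Q'(1)=M-1$. Finally, $F$ has generating function $tQ(t)/(1-t)$, so the left side of the second identity has generating function $t/(1-t)$. ∎

**Lemma 2.** *Let $\bar x_k=x_0-\sum_{s\ge1}F(k-s)u_s$ and $e_k=x_k-\bar x_k$, so that $e_k=0$ for $k\le0$. For $k\ge1$,*

$$z_{k-1}=x_k+\sum_l\pi_l(x_k-x_{k-l})-e_k-\sum_l\pi_l(e_k-e_{k-l}).\tag{5}$$

*Proof.* The right side equals $\bar x_k+\sum_l\pi_l(\bar x_k-\bar x_{k-l})$. By (4), this is $x_0-\sum_{s<k}u_s$. ∎

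Thus, up to the fluctuation $e$, an extrapolation of the past iterates takes undelayed gradient steps. For equal speeds, $\pi_1=M-1$ and the other coefficients vanish, which is the heavy-ball method. Because $\pi_l\ge0$ in general, convexity can be applied to each lag separately, as with the multipliers of Zames and Falb [17].

### 3.2. Convergence Analysis for Equal Speeds

**Assumption 1.** *The function $f$ is convex and has a minimizer $x^*$. We write $B=\|x_0-x^*\|$.*

Under this assumption, [18, Theorem 2.1.5] gives, for all $x,x'$,

$$\langle\nabla f(x),x-x'\rangle\ge f(x)-f(x')+\frac1{2L}\|\nabla f(x)-\nabla f(x')\|^2.\tag{6}$$

In particular, $\Phi(x)=f(x)-f^*+\|\nabla f(x)\|^2/(2L)$ satisfies

$$\|\nabla f(x)\|^2/L\le\Phi(x)\le\langle\nabla f(x),x-x^*\rangle\le L\|x-x^*\|^2.\tag{7}$$

In this subsection the speeds are equal and $\eta_k=\eta$ for $k\ge1$. Put
$$\eta^*=\frac{1+\sqrt{8M+1}}{2ML},\qquad A=1+M\gamma,\qquad\delta=\min\{2,\ 2+\gamma-M\gamma^2\}.$$
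Then $\delta>0$ exactly when $\eta<\eta^*$.

**Theorem 1.** *Under Assumption 1, if $\eta<\eta^*$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\Delta_k\le\frac A\delta\Big(\frac{B^2}{\eta K}+\eta\sigma^2\Big).$$
*In particular, $\mathbb E\Delta_k\to0$ when $\sigma=0$. If $\eta\ge\eta^*$, then $\mathbb E\Delta_k\not\to0$ for $f(x)=Lx^2/2$, $\sigma=0$ and any $x_0\neq0$.*

*Proof.* Define
$$\begin{aligned}
&Z_k=\mathbb E\|z_k-x^*\|^2,&&V_k=\mathbb E\|Y_k\|^2,&&r_k=\textstyle\sum_i\mathbb E\|y_i^k\|^2,&&D_k=2\eta M\,\mathbb E\Delta_{k+1},\\
&g_k=\eta^2\mathbb E\|G_k\|^2,&&s_k=\eta^2\mathbb E\|\xi_k\|^2,&&I_k=\eta\mathbb E\langle G_k,x_k-x^*\rangle,&&J_k=2\eta\mathbb E\langle G_k,Y_k\rangle.
\end{aligned}$$
For $k\ge1$ we have

$$r_k=(1-1/M)r_{k-1}+g_k+s_k,\tag{8}$$
$$D_k-D_{k-1}\le-J_k+\gamma r_k,\tag{9}$$
$$Z_k-Z_{k-1}=-2I_k+J_k-g_k+s_k,\tag{10}$$
$$V_k-V_{k-1}=(r_{k-1}-2V_{k-1})/M+J_k-g_k+s_k.\tag{11}$$

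Equation (8) holds because a uniformly chosen pending update is replaced by $u_k$. Inequality (9) is the descent lemma for $x_{k+1}=x_k-y^k_{i_{k+1}}$, averaged over $i_{k+1}$. For (10), use
$$\|z_k-x^*\|^2-\|z_{k-1}-x^*\|^2=-2\langle u_k,z_k-x^*\rangle-\|u_k\|^2,$$
together with $z_k=x_k-Y_k$ and $\mathbb E\langle\eta\xi_k,z_k-x^*\rangle=-s_k$. For (11), use
$$\|Y_k\|^2=\|Y_{k-1}-y_{i_k}^{k-1}\|^2+2\langle u_k,Y_k\rangle-\|u_k\|^2$$
and $\mathbb E\langle\eta\xi_k,Y_k\rangle=s_k$.

The sum $Z_k+D_k$ is a potential of the type used for the heavy-ball method [19]. We add the pending updates to it and set $W_k=Z_k+D_k+\gamma(M-1)r_k$. By (8), $(M-1)(r_k-r_{k-1})=M(g_k+s_k)-r_k$. Combining this with (9) and (10) gives

$$W_k-W_{k-1}\le-2I_k+(M\gamma-1)g_k+As_k.\tag{12}$$

By (7), $g_k\le\gamma I_k$, so the right side is at most $-\delta I_k+A\eta^2\sigma^2$. Moreover, $I_k\ge\eta\mathbb E\Delta_k$, and $W_0=B^2+2\eta M\Delta_0\le AB^2$ because $x_1=x_0$. Summing over $k$ proves the bound. When $\sigma=0$, it shows that $\sum_k\mathbb E\Delta_k<\infty$.

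For $f(x)=Lx^2/2$, both (9) and (12) are equalities. With $\sigma=0$ and $\eta\ge\eta^*$,
$$W_k-W_{k-1}=\gamma(M\gamma^2-\gamma-2)\,\mathbb Ex_k^2\ge0,$$
so $W_k\ge W_0>0$. If $\mathbb Ex_k^2\to0$, then $r_k\to0$ by (8), and $V_k\le Mr_k\to0$. This would force $W_k\to0$, a contradiction. ∎

**Theorem 2.** *Let $f$ be $\mu$-strongly convex and $\kappa=L/\mu$.*

*(a) For $\eta<\eta^*$, put $T=M+1/(\eta\mu)$ and $\rho=\delta/(72T)$. The average $\tilde x_K$ of $x_1,\dots,x_K$ with weights proportional to $(1-\rho)^{-k}$ satisfies*
$$\mathbb Ef(\tilde x_K)-f^*\le\frac{8A}\delta\Big(\frac{B^2}\eta(1-\rho)^K+\eta\sigma^2\Big).$$
*If $\sigma=0$, the same bound holds for $x_K$.*

*(b) Let $f(a,b)=(La^2+\mu b^2)/2$, $x_0=(1,1)$ and $\sigma=0$. For every $\eta>0$,*
$$\limsup_{k\to\infty}\,(\mathbb E\Delta_k)^{1/k}\ge1-2\min\Big\{\frac1M,\frac8{\sqrt M\kappa}\Big\}.$$

*Proof.* (a) Put $H_k=V_k+D_k+2Ar_k$ and $R_k=2V_k+Ar_k$. From (8), (9), (11) and $r_k\le r_{k-1}+g_k+s_k$,
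$$H_k-H_{k-1}\le-R_{k-1}/M+3A(g_k+s_k).$$
Since $M\gamma^2<2+\gamma$ and $\gamma<2$, we have $Ag_k\le(\gamma+M\gamma^2)I_k\le6I_k$. Hence $\Psi_k=W_k+\delta H_k/36$ satisfies
$$\Psi_k-\Psi_{k-1}\le-\frac\delta2I_k-\frac{\delta}{36M}R_{k-1}+2A\eta^2\sigma^2.$$

Next, $z_{k-1}=\mathbb E[x_k\mid\mathcal F_{k-1}]-(1-1/M)Y_{k-1}$. Strong convexity therefore gives $Z_{k-1}\le2I_k/(\eta\mu)+2V_{k-1}$. Together with $D_{k-1}\le2MI_k$, this yields $\Psi_{k-1}\le3TI_k+2R_{k-1}$. Consequently,

$$\Psi_k\le(1-\rho)\Psi_{k-1}-\frac{\delta\eta}4\mathbb E\Delta_k+2A\eta^2\sigma^2.\tag{13}$$

Multiply by $(1-\rho)^{-k}$ and sum. The claim follows from Jensen's inequality and $\Psi_0\le2AB^2$. If $\sigma=0$, (13) also gives $\delta\eta\,\mathbb E\Delta_K/4\le(1-\rho)^K\Psi_0$.

(b) If $\eta\ge\eta^*$, apply Theorem 1 to the first coordinate. Otherwise $M\gamma^2<4$, so $\eta\mu<2/(\sqrt M\kappa)$. By (2), the mean $m_k$ of the second coordinate obeys a linear recursion with characteristic polynomial
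$$\chi(t)=t^2-\Big(2-\frac{1+\eta\mu}M\Big)t+1-\frac1M.$$
Since $m_0=m_1=1$ and $\chi(1)>0$, every root appears in the solution.

The product of the roots is $1-1/M$, so one of them has modulus at least $1-1/M$. If $\eta\mu\le1/(4M)$, then $\chi(1-2\eta\mu)\le4\eta^2\mu^2-\eta\mu/M\le0$, so a root lies in $[1-2\eta\mu,1)$. In all cases,
$$\limsup_k|m_k|^{1/k}\ge1-\min\{1/M,\,4\eta\mu\}.$$
The claim follows from $\mathbb E\Delta_k\ge\mu m_k^2/2$. ∎

These theorems have three consequences.

(*i*) The threshold $\eta^*\sim\sqrt{2/M}/L$ is larger than that of cyclic workers by a factor of order $\sqrt M$, although the mean delay is the same.

(*ii*) With $\eta=1/(L\sqrt M)$ and $\sigma=0$, accuracy $\varepsilon$ takes $O\big((M+\sqrt M\kappa)\log(MLB^2/\varepsilon)\big)$ updates. No constant step size improves the order of this linear rate. For $1\ll\kappa\ll M$, the factor $M+\sqrt M\kappa$ is also below the lower bound $M\sqrt\kappa$ that [2] proves for fixed delays.

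(*iii*) Large steps do amplify noise. For $f(x)=Lx^2/2$ with noise variance exactly $\sigma^2$ and $\eta<\eta^*$, (12) is an equality and $W_k$ is bounded by (13). The long-run average of $\mathbb E\Delta_k$ is therefore exactly $A\eta\sigma^2/\big(2(2+\gamma-M\gamma^2)\big)$.

### 3.3. Convergence Analysis for Arbitrary Speeds

With unequal speeds, the expected step is no longer proportional to $Y_k$, so the cross terms in (9) and (10) do not cancel. We use (5) instead. This requires bounds on the fluctuation $e$ that are uniform in the speeds. Let
$$U=N(\eta_kG_k)^2+\sigma^2\sum_{k=1}^K\eta_k^2\ \ge\ N(u_k)^2.$$

**Lemma 3.** *If $\gamma\le1/(128\sqrt M)$, then for all speeds and all $l\ge1$,*

$$N(e_k-e_{k-l})\le6\sqrt{lU}.\tag{14}$$

*Moreover,*

$$\sum_{m=1}^K\eta_m\mathbb E\Big\langle G_m,\ e_m+\sum_{l\le K-m}\pi_l(e_{m+l}-e_m)\Big\rangle\le29\sqrt{MU}\,N(\eta_kG_k).\tag{15}$$

*Proof.* **Step 1: innovations.** Let $w_i^k=(\mathbf 1\{i_k=i\}-p_i)(u_k-y_i^{k-1})$. Then $y_i^k=\beta_iy_i^{k-1}+p_iu_k+w_i^k$. Since $1-F(n)=\sum_ip_i\beta_i^n$ for $n\ge0$, unrolling this recursion in $x_k=z_k+Y_k$ gives
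$$e_k=\sum_i\epsilon_i^k,\qquad\epsilon_i^k=\sum_{j=1}^k\beta_i^{k-j}w_i^j.$$

The innovations are biased, because $x_k$ depends on $i_k$. With $v_i^k=\eta_k\nabla f(x_{k-1}-y_i^{k-1})$ and $\bar v^k=\sum_ip_iv_i^k$, the bias is
$$b_i^k:=\mathbb E[w_i^k\mid\mathcal F_{k-1}]=p_i(v_i^k-\bar v^k).$$

Let $U_*=\max_iN(v_i^k)^2+\sigma^2\sum_{k\le K}\eta_k^2$. Then $\sum_{k\le K}\mathbb E[\|u_k\|^2\mid i_k=i]\le U_*$ for every $i$. The recursion
$$\mathbb E\|y_i^k\|^2=\beta_i\mathbb E\|y_i^{k-1}\|^2+p_i\mathbb E[\|u_k\|^2\mid i_k=i]$$
then gives $N(y_i^k)^2\le U_*$. By smoothness,
$$\|v_i^k-\bar v^k\|\le\gamma\Big(\|y_i^{k-1}\|+\sum_jp_j\|y_j^{k-1}\|\Big),$$
so $N(v_i^k-\bar v^k)\le2\gamma\sqrt{U_*}$. Jensen's inequality gives $N(\bar v^k)\le N(\eta_kG_k)$. Hence $\sqrt{U_*}\le\sqrt U+2\gamma\sqrt{U_*}$, and

$$\sqrt{U_*}\le\tfrac43\sqrt U,\qquad N(b_i^k)\le3\gamma p_i\sqrt U.\tag{16}$$

**Step 2: filtered innovations.** Consider deterministic coefficients with $|a_i(k,j)|\le\alpha_i(k-j)$. For $r=1,2$, put $\Lambda_r=\sum_ip_i\sum_{n\ge0}\alpha_i(n)^r$. We claim that

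$$N\Big(\sum_{j=1}^k\sum_ia_i(k,j)w_i^j\Big)\le\big(4\sqrt{\Lambda_2}+3\gamma\Lambda_1\big)\sqrt U.\tag{17}$$

Write $w=b+(w-b)$. By Young's convolution inequality and (16), the part involving $b$ contributes at most $3\gamma\Lambda_1\sqrt U$.

For fixed $k$, the other part is a sum of martingale differences in $j$. The second moment of the $j$-th difference is at most that of
$$\sum_ia_iw_i^j=a_{i_j}u_j-\Big(\sum_ip_ia_i\Big)u_j-\Big(a_{i_j}y_{i_j}^{j-1}-\sum_ip_ia_iy_i^{j-1}\Big),$$
where $a_i=a_i(k,j)$. Each of the three terms has second moment at most $\sum_ip_i\alpha_i(k-j)^2\omega_i^j$. Here $\omega_i^j$ is, respectively, $\mathbb E[\|u_j\|^2\mid i_j=i]$, $\mathbb E\|u_j\|^2$ and $\mathbb E\|y_i^{j-1}\|^2$. In each case $\sum_j\omega_i^j\le U_*$. After summing over $k$ and $j$, this part contributes at most $3\sqrt{\Lambda_2U_*}\le4\sqrt{\Lambda_2U}$, which proves (17).

**Step 3: proof of (14).** Apply (17) with $\alpha_i(n)=|\beta_i^n-\beta_i^{n-l}\mathbf 1\{n\ge l\}|\le1$. Then
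$$\Lambda_2\le\Lambda_1=2\sum_i(1-\beta_i^l)\le2\min\{l,M\}.$$
The resulting bound is at most $(4\sqrt{2l}+6\gamma\sqrt{lM})\sqrt U\le6\sqrt{lU}$.

**Step 4: a bound that is uniform in the speeds.** Let $c_i=1+\sum_l\pi_l(1-\beta_i^l)=1/Q(\beta_i)$. We show that

$$\sum_ic_i^2\le48M.\tag{18}$$

Order the workers so that $p_1\le\dots\le p_M$, and put $T_i=\sum_{j>i}p_j$ and $S_i=\sum_{j\le i}p_j^2$. By (3),
$$Q(\beta_i)=\sum_j\frac{p_j^2}{1-\beta_i\beta_j}\ge\sum_j\frac{p_j^2}{p_i+p_j}\ge\frac12\Big(T_i+\frac{S_i}{p_i}\Big).$$
Let $o$ be the first index with $T_o<1/2$. For $i<o$ we get $c_i\le4$. By Cauchy–Schwarz, $S_o\ge1/(4M)$. Therefore
$$\sum_{i\ge o}c_i^2\le4\sum_{i\ge o}\frac{p_i^2}{S_i^2}\le\frac4{S_o}+4\sum_{i>o}\Big(\frac1{S_{i-1}}-\frac1{S_i}\Big)\le32M,$$
and (18) follows.

**Step 5: proof of (15).** We have
$$e_{m+l}-e_m=-\sum_i(1-\beta_i^l)\epsilon_i^m+\sum_{n=1}^l\sum_i\beta_i^{l-n}w_i^{m+n}.$$
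Since $G_m$ is $\mathcal F_m$-measurable, we may replace $w_i^{m+n}$ by $b_i^{m+n}$ inside the expectation in (15). By (16) and $\sum_ll\pi_l\le M$, these terms contribute at most $3\gamma M\sqrt U\,N(\eta_kG_k)$.

The remaining vector paired with $\eta_mG_m$ is
$$\sum_i\Big(1-\sum_{l\le K-m}\pi_l(1-\beta_i^l)\Big)\epsilon_i^m.$$
It has the form treated in (17), with $\alpha_i(n)=c_i\beta_i^n$. By (18), $\Lambda_2\le\sum_ic_i^2\le49M$ and $\Lambda_1=\sum_ic_i\le7M$. Cauchy–Schwarz now bounds the left side of (15) by $(28\sqrt M+24\gamma M)\sqrt U\,N(\eta_kG_k)$, which suffices. ∎

**Theorem 3.** *Let Assumption 1 hold, and let the speeds be arbitrary. Suppose that $\eta\le1/(128L\sqrt M)$ and that $0\le\eta_{k+1}-\eta_k\le\eta_1/(2M)$ for $k\ge1$. Then*

$$\sum_{k=1}^K\eta_k\mathbb E\Delta_k\le C\Big[(1+ML\eta_1)B^2+(1+ML\eta)\,\sigma^2\sum_{k=1}^K\eta_k^2\Big].\tag{19}$$

*In particular, choose*
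$$\eta=\min\Big\{\frac1{128L\sqrt M},\ \frac B{\sigma\sqrt K},\ \Big(\frac{B^2}{ML\sigma^2K}\Big)^{1/3}\Big\},\qquad\eta_k=\min\Big\{\eta,\ \frac{2M+k-1}{2LM^2}\Big\}.$$
*Then the average $\hat x_K$ of $x_1,\dots,x_K$ with weights proportional to $\eta_k$ satisfies*

$$\mathbb Ef(\hat x_K)-f^*\le C\Big[LB^2\Big(\frac{M^2}{K^2}+\frac{\sqrt M}K\Big)+\Big(\frac{ML\sigma^2B^4}{K^2}\Big)^{1/3}+\frac{\sigma B}{\sqrt K}\Big].\tag{20}$$

*Proof.* Put $P=\sum_{k=1}^K\eta_k\mathbb E\Phi(x_k)$, $Z_k=\mathbb E\|z_k-x^*\|^2$ and $Z_*=\max_{1\le k\le K}Z_k$. Expanding the recursion $z_k=z_{k-1}-u_k$ gives

$$\frac{Z_K}2+\sum_{k=1}^K\eta_k\mathbb E\langle G_k,z_{k-1}-x^*\rangle\le\frac{B^2+U}2.\tag{21}$$

Long lags that reach back to the starting point need separate treatment. Let $x_{k,l}=x^*$ if $l\ge\max\{k,M\}$, and $x_{k,l}=x_{k-l}$ otherwise. Put $h_{k,l}=e_k-e_{k-l}$ and $\theta_k=\sum_{l\ge\max\{k,M\}}\pi_l$. Then (5) reads

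$$z_{k-1}-x^*=(x_k-x^*)-\theta_k(x_0-x^*)-e_k+\sum_l\pi_l(x_k-x_{k,l}-h_{k,l}).\tag{22}$$

We substitute this into (21). By (7), the first term contributes at least $P$. For the second term, Lemma 1 gives $\sum_{l\ge M}\pi_l\le1$, so
$$\sum_{k=1}^K\theta_k\eta_k\mathbb E\langle G_k,x_0-x^*\rangle=\sum_{l\ge M}\pi_l\,\mathbb E\langle x_0-z_{\min\{l,K\}},x_0-x^*\rangle\le2B^2+\frac{Z_*}4.$$

For the last term, fix $k,l$ and write $m=k-l$, $x'=x_{k,l}$, $G'=\nabla f(x')$ and $h=h_{k,l}$. Decompose
$$\eta_k\langle G_k,h\rangle=\eta_k\langle G_k-G',h\rangle+(\eta_k-\eta_m)\langle G',h\rangle+\eta_m\langle G',h\rangle.$$
Apply $\langle a,h\rangle\le\|a\|^2/(2L)+L\|h\|^2/2$ to the first two products. The square in (6) cancels the term $\|G_k-G'\|^2/(2L)$. Recalling that $\eta_m=0$ for $m\le0$, we obtain

$$\eta_k\langle G_k,x_k-x'-h\rangle\ge\eta_k\Delta_k-\eta_m\Delta_m-(\eta_k-\eta_m)\Phi(x')-\gamma\|h\|^2-\eta_m\langle G_m,h\rangle.\tag{23}$$

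Multiply (23) by $\pi_l$, take expectations, and sum over $l\ge1$ and $1\le k\le K$. The terms are bounded as follows.

- For each $l$, the differences $\eta_k\Delta_k-\eta_{k-l}\Delta_{k-l}$ have a nonnegative sum.
- If $m\ge1$, then $\eta_k-\eta_m\le l\eta_m/(2M)$. The corresponding $\Phi$ terms total at most $P/2$.
- If $m\le0$ and $l<M$, then $\eta_k\le3\eta_1/2$, and there are at most $l$ such values of $k$. These $\Phi$ terms total at most $\frac32ML\eta_1B^2$. The remaining ones vanish because $\Phi(x^*)=0$.
- By (14), the terms $\gamma\|h\|^2$ total at most $36\gamma MU$.
- The terms $\eta_m\langle G_m,h\rangle$, together with the contribution of $e_k$ in (22), form the left side of (15).

By (7), $N(\eta_kG_k)^2\le\gamma P$. The last item is therefore at most
$$29\sqrt{\gamma MUP}\le P/8+1682\,\gamma MU.$$
Collecting all terms,
$$\frac{Z_K}2+\frac{3P}8\le\Big(\frac52+\frac32ML\eta_1\Big)B^2+\frac{Z_*}4+\Big(\frac12+1718\gamma M\Big)U.$$
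Now $U\le\gamma P+\sigma^2\sum_k\eta_k^2$ and $\gamma/2+1718\gamma^2M\le1/8$. Hence
$$\frac{Z_K}2+\frac P4\le\Gamma+\frac{Z_*}4,\qquad\Gamma:=\Big(\frac52+\frac32ML\eta_1\Big)B^2+\Big(\frac12+1718\gamma M\Big)\sigma^2\sum_{k=1}^K\eta_k^2.$$
The same inequality holds at every earlier horizon, with a right side that is no larger. Thus $Z_*\le4\Gamma$, and then $P\le8\Gamma$. This proves (19).

The stated schedule satisfies the hypotheses and has $ML\eta_1\le1$. It also satisfies
$$\sum_{k=1}^K\eta_k\ge\frac K2\min\Big\{\eta,\frac K{2LM^2}\Big\}.$$
By Jensen's inequality, the error is at most
$$C\Big[\frac{LM^2B^2}{K^2}+\frac{B^2}{\eta K}+\eta\sigma^2+ML\eta^2\sigma^2\Big],$$
and the choice of $\eta$ gives (20). ∎

The argument extends beyond memoryless workers. Suppose instead that one job is issued in each round, and that job $s$ is applied after a delay $\tau_s\ge1$:

$$x_k=x_0-\sum_{1\le s<k}u_s\mathbf 1\{\tau_s\le k-s\}.\tag{24}$$

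**Theorem 4.** *Let the delays in (24) be i.i.d. and independent of the seeds. If $q_n=\mathbb P(\tau=n+1)$ is log-convex and $\mathbb E\tau=M$, then Theorem 3 holds for (24).*

*Proof.* Lemmas 1 and 2 apply with $z_k=x_0-\sum_{s\le k}u_s$. For $n,l\ge1$, define
$$\phi_{n,l}(t)=\mathbf 1\{n-l<t\le n\},\qquad\hat\phi_{n,l}(t)=\mathbf 1\{t>n-l\}\,\mathbb P(\tau\le n\mid\tau>n-l).$$
Then $\hat\phi_{n,l}(\tau)$ is the conditional expectation of $\phi_{n,l}(\tau)$ given $\min\{\tau,n-l+1\}$.

By (4), $\sum_l\pi_l\mathbb E\phi_{n,l}(\tau)=\mathbb P(\tau>n)$. Since $\mathbb P(\tau>n-l)\ge\mathbb P(\tau>n)$, it follows that $\sum_l\pi_l\hat\phi_{n,l}\le1$. Put
$$\psi_n(t)=\mathbf 1\{t>n\}-\sum_l\pi_l\hat\phi_{n,l}(t).$$
Then $\psi_n(\tau)$ is a difference of two $[0,1]$-valued variables, each with mean $\mathbb P(\tau>n)$. So it is centered, and $\mathbb E\psi_n(\tau)^2\le2\mathbb P(\tau>n)$.

Here $e_k=\sum_{s<k}u_s\big(\mathbf 1\{\tau_s>k-s\}-\mathbb P(\tau>k-s)\big)$. Substitution shows that
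$$e_k+\sum_l\pi_l(e_k-e_{k-l})=e_k'+\sum_l\pi_lh'_{k,l},$$
where
$$e'_k=\sum_{s<k}u_s\psi_{k-s}(\tau_s),\qquad h'_{k,l}=\sum_{s<k}u_s(\hat\phi_{k-s,l}-\phi_{k-s,l})(\tau_s).$$
The delay $\tau_s$ is independent of $(u_1,\dots,u_s,\tau_1,\dots,\tau_{s-1})$, so the summands of each sum are orthogonal. Consequently,
$$N(e'_k)^2\le2MU,\qquad N(h'_{k,l})^2\le U\sum_{n\ge1}\mathbb E\phi_{n,l}(\tau)=lU.$$
Furthermore, $G_{k-l}$ depends on $\tau_s$ only through $\min\{\tau_s,k-l-s+1\}$, and $u_s$ does not depend on $\tau_s$. Hence $\mathbb E\langle G_{k-l},h'_{k,l}\rangle=0$.

Now use $e'$ and $h'$ in place of $e$ and $h$ in (22) and (23). The last two items in the list following (23) become $\gamma MU$ and $\sqrt{2MU}\,N(\eta_kG_k)$. Both are smaller than before, and the rest of the proof is unchanged. ∎

We note three points about Theorems 3 and 4.

(*i*) The third term of (20) equals $(MLB^2/K)^{1/3}(\sigma B/\sqrt K)^{2/3}$. For $K\ge M$, (20) is therefore never worse than (1), up to a constant. It is of smaller order when $M\gg1$, $K\gg M$ and the first term of (1) dominates.

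(*ii*) Neither the step sizes nor the bound involve the slowest worker or the largest delay. Theorem 4 also covers laws of infinite variance, such as $q_n\propto(n+b)^{-a}$ with $2<a\le3$ and $b>0$.

(*iii*) If $f$ is strongly convex and $\sigma=0$, then (20) halves the expected squared distance to $x^*$ within $O(M\sqrt\kappa+\sqrt M\kappa)$ updates. Restarting from $\hat x_K$ and ignoring the pending updates thus gives complexity $O\big((M\sqrt\kappa+\sqrt M\kappa)\log(LB^2/\varepsilon)\big)$ for arbitrary speeds.

### 3.4. Stability Without Convexity

**Theorem 5.** *Let $f$ be $L$-smooth and bounded below, and let the speeds be equal. For every constant step size $\eta\le c/(L\sqrt M)$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|G_k\|^2\le C\Big[\Big(\frac1\eta+ML\Big)\frac{\Delta_0}K+\frac{(1+ML\eta)^2}M\sigma^2\Big].$$

*Proof.* Put $\mathcal G=N(\eta G_k)^2$, $\mathcal Y=N(Y_k)^2$, $\mathcal S=K\eta^2\sigma^2$ and $A=1+M\gamma$. Relations (8), (9) and (11) do not use convexity. By (8), $\sum_{k\le K}r_k\le M(\mathcal G+\mathcal S)$. Summing (9) and (11) then gives

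$$\mathcal Y/M^2\le\eta\Delta_0+\gamma\mathcal G/2+A\mathcal S/M.\tag{25}$$

We next bound $\mathcal G$ in terms of $\mathcal Y$ by averaging over windows of length $n=\lceil64M/\sqrt A\rceil$. For $c\le1$ we have $\sqrt A\le M$, so $64\le n\le65M/\sqrt A$.

The increment $x_k-x_{k-1}$ equals $-Y_{k-1}/M$ plus a martingale difference of second moment at most $r_{k-1}/M$. Hence, for $0\le j\le n$,
$$N(x_k-x_{k-j})\le X:=n\sqrt{\mathcal Y}/M+\sqrt{n(\mathcal G+\mathcal S)}.$$
Summing $u_j=z_{j-1}-z_j$ over a window gives
$$n\eta G_k=\eta\sum_{j=0}^{n-1}(G_k-G_{k-j})+(Y_k-Y_{k-n})-(x_k-x_{k-n})-\eta\!\!\sum_{j=\max\{1,k-n+1\}}^k\!\!\xi_j+(n-k)_+\,\eta G_0.$$
Taking norms and dividing by $n$,
$$\sqrt{\mathcal G}\le(\gamma+1/n)X+2\sqrt{\mathcal Y}/n+\sqrt{\mathcal S/n}+\sqrt n\,\eta\|G_0\|.$$

The coefficient of $\sqrt{\mathcal Y}/M$ on the right is $\gamma n+1+2M/n\le67\sqrt A$. After substituting (25), the coefficient of $\sqrt{\mathcal G}$ on the right is at most
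$$\frac18+9\gamma\sqrt M+67\sqrt{A\gamma/2}.$$
Since $A\gamma\le c+c^2$, this is at most $1/2$ for small enough $c$. Therefore
$$\mathcal G\le C\big[A\eta\Delta_0+(A^2/M+\gamma^2n+1/n)\,\mathcal S+n\eta^2\|G_0\|^2\big].$$
Finally, $\gamma^2n+1/n\le66A^2/M$. Also $\|G_0\|^2\le2L\Delta_0$, which gives $n\eta^2\|G_0\|^2\le130A\eta\Delta_0$. Dividing by $K\eta^2$ completes the proof. ∎

For $\sigma=0$, Theorems 1 and 5 show that the largest stable step size is $\Theta(1/(L\sqrt M))$ for smooth non-convex objectives as well. Here the gain is in the range of step sizes only, since the optimization term keeps the order $ML\Delta_0/K$ of [4, 5].

## 4. Conclusion

Under exponential computation times, the momentum created by asynchrony lets ASGD use step sizes of order $1/(L\sqrt M)$. For equal speeds, we found the exact threshold for convergence in expectation and the optimal order of the linear rate. For arbitrary speeds and for log-convex delay laws, we improved the convex rate using only the number of workers or the mean delay.

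The lower bounds concern ASGD with a constant step size, and we do not claim optimality among methods that interrupt workers or accelerate explicitly. The analysis also relies on short delays being the most likely ones, so it does not cover computation times with a large deterministic part. The exact threshold for a given set of unequal speeds remains open.
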